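\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\nnz}{\mathrm{nnz}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tK}{\widetilde{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Optimal-Size Random Features for\\ Generalized Zonal Kernels in Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
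\maketitle

\begin{abstract}
We construct data-oblivious random features that spectrally approximate any generalized zonal kernel (GZK) with $O(\eps^{-2}(s_\lambda+\log\frac1{\eps\delta}))$ features, where $s_\lambda$ is the statistical dimension. The number of features is independent of the input dimension $d$ and of the degree $q$ of the kernel. They are computed in time $\nnz(X)+ns_\lambda$, up to factors polynomial in $q$, $1/\eps$ and the order of the kernel, and logarithmic factors. The previous guarantee for this class, due to Han, Zandieh and Avron, is exponential in $\min\{q,d\}$, and we show that their features cannot avoid this even on a single point. Our result answers their question about high-dimensional inputs. It covers kernels that are positive definite only up to a given dimension, such as Gegenbauer and band-limited kernels, to which sketching the Taylor series does not apply. The construction reads all zonal harmonics off one product vector and sketches that vector by hashing its coordinates.
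\end{abstract}

\section{Introduction}

Kernel methods reduce nonlinear regression, clustering and component analysis to linear algebra with the kernel matrix $K\in\RR^{n\times n}$ of a dataset $X=[x_1,\dots,x_n]\in\RR^{d\times n}$. For large $n$, even writing down $K$ is too expensive. Random features~\cite{RR07} replace it by $Z^\top Z$, where $Z=[z(x_1),\dots,z(x_n)]\in\RR^{m\times n}$ and the map $z$ is drawn without looking at the data. One calls $Z^\top Z$ an \emph{$(\eps,\lambda)$-spectral approximation} to $K$ if
\begin{equation}\label{eq:spec}
\frac{K+\lambda I}{1+\eps}\preceq Z^\top Z+\lambda I\preceq\frac{K+\lambda I}{1-\eps}.
\end{equation}
This property yields risk bounds for kernel ridge regression~\cite{AKM17}. The natural target for $m$ is the statistical dimension $s_\lambda=\Tr(K(K+\lambda I)^{-1})$.

Han, Zandieh and Avron~\cite{HZA22} introduced the class of \emph{generalized zonal kernels (GZK)}, which are Gegenbauer series with radial coefficients $h_\ell:\RR\to\RR^s$ (see Section~\ref{sec:gzk}). Their main result~\cite[Theorem~9]{HZA22} achieves \eqref{eq:spec} with probability $1-\delta$ using
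\begin{equation}\label{eq:old}
O\Big(\frac{s\,U}{\eps^2}\log\frac{16s_\lambda}{\delta}\Big)\ \text{features},\qquad
U=\sum_{\ell\ge0}\alpha_{\ell,d}\min\Big\{\frac{\pi^2(\ell+1)^2}{6\lambda}\sum_{j}\|h_\ell(\|x_j\|)\|^2,\ s\Big\}.
\end{equation}
Here $\alpha_{\ell,d}$ is the dimension of the space of spherical harmonics of degree $\ell$. The quantity $U$ is never smaller than $s_\lambda$ and can be exponentially larger. For the Gegenbauer kernel of degree $q$ on the sphere and $\lambda\le\|K\|_\op$, it equals $\alpha_{q,d}\ge 2^{\min\{q,d-2\}}$ on every dataset. The case of high-dimensional inputs is left open in~\cite{HZA22}.

In this work we replace $sU$ by $s_\lambda$ for every GZK, and we compute the features in polynomial time.

\subsection{Overview of Our Contributions}

\begin{itemize}
\item We show that every GZK has a feature map made of coefficients of a single $d$-fold product vector (Lemma~\ref{lem:gzk}). The negative Taylor coefficients of the Gegenbauer polynomials then cancel exactly, whatever linear sketch is applied.

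\item We sketch this vector without paying for each of its $d$ factors (Lemma~\ref{lem:block} and Definition~\ref{def:features}). The tools are two levels of hashing and a random rescaling that removes the bias caused by collisions.

\item We prove that $m=O(\eps^{-2}(s_\lambda+\log\frac1{\eps\delta}))$ features give \eqref{eq:spec} (Theorem~\ref{thm:main}). For a kernel of degree $q$ and order $s$, the time per point is $\tO(\eps^{-2}(q^2\nnz(x)+q^4s_\lambda)+\eps^{-3}s_\lambda+qs)$. We also obtain rank-$r$ projection-cost preservation with $O(\eps^{-2}(r+\log\frac1{\eps\delta}))$ features (Theorem~\ref{thm:pcp}).

\item We prove that the features of~\cite{HZA22} need $e^{\Omega(\min\{q,d\})}$ samples even when $n=1$ (Theorem~\ref{thm:lower}). A sharper analysis of them could therefore not give our result.

\item We apply the main theorem to the heat kernel on the sphere and to isotropic band-limited kernels (Section~\ref{sec:apps}).
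\end{itemize}

\subsection{Related Work}

The closest algorithmic work is the recursive sketch of Ahle et al.~\cite{AKK20} for the polynomial kernel $\ip{x,y}^q$. It has $\tO(q^4s_\lambda/\eps^2)$ rows and takes time $\tO(q^5\eps^{-2}(ns_\lambda+\nnz(X)))$. We use their TensorSRHT and their idea of merging tensor factors two at a time. Later work gave faster algorithms in various regimes for polynomial, Gaussian and neural tangent kernels, both oblivious~\cite{SWYZ21} and data-dependent~\cite{WZ20,WZ22}. Recent papers analyze tensor-train and Khatri--Rao sketches of general tensors~\cite{CDF26,BM26}.

The kernel results just listed rest on power series with nonnegative coefficients. On the sphere, such series describe exactly the zonal kernels that are positive definite in \emph{all} dimensions~\cite{Sch42}. A general GZK is not of this kind. For example, the Gegenbauer kernel of degree two is $(d\ip{x,y}^2-1)/(d-1)$, and its kernel matrix on the standard basis annihilates the all-ones vector. Approximating its two terms separately to relative error $\eps$ permits an error of order $\eps$ in that direction, whereas \eqref{eq:spec} permits only about $\eps\lambda$. To our knowledge, \eqref{eq:old} was the best oblivious guarantee for the full class.

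Recursive Nystr\"om sampling~\cite{MM17} handles any kernel with $O(s_\lambda\log s_\lambda)$ landmarks. It depends on the data and takes time $\tO(ns_\lambda^2)$ in addition to the kernel evaluations.

Several ingredients of our proofs are borrowed. The inner product on polynomials is the classical one of Fischer (see~\cite[Chapter~IV]{SW71}). Hashing coordinates so that a small set is separated is color coding~\cite{AYZ95}. Our analysis of composed sketches adapts the argument of Huang, Niles-Weed, Tropp and Ward~\cite{HNTW22} for matrix products. The last compression step combines results of~\cite{CDD25} and~\cite{CNW16}.

\section{Preliminaries}

\paragraph{Notations.}
Throughout, $d\ge2$ and $\eps,\delta\in(0,1/2]$. We write $x(i)$ for the $i$th coordinate of $x$ and $\nnz(\cdot)$ for the number of nonzero entries. We put $\hat x=x/\|x\|$, and let $\hat 0$ be a fixed coordinate vector. The operator, Frobenius and Schatten norms are $\|\cdot\|_\op$, $\|\cdot\|_F$ and $\|\cdot\|_{S_p}$.

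The algorithm is given a number $\mu\ge1$, which serves as an upper bound on $s_\lambda$. In our bounds, $\tO$ hides powers of $\log(qs\mu/(\eps\delta))$. Running times count exact real arithmetic operations and draws of scalar random variables. They exclude the evaluation of the radial functions $h_\ell$, which are part of the input.

\subsection{Gegenbauer Polynomials and Generalized Zonal Kernels}\label{sec:gzk}

The Gegenbauer polynomials $P_d^\ell(t)=\sum_{0\le j\le\ell/2}c_{\ell,j}t^{\ell-2j}$ are orthogonal for the weight $(1-t^2)^{(d-3)/2}$ on $[-1,1]$ and are normalized by $P_d^\ell(1)=1$. The leading coefficients $c_{\ell,0}$ are positive. We use two standard facts~\cite{AH12}. First, for $x\in\Sph$ the homogeneous polynomial
\begin{equation}\label{eq:zonal}
Y_x^\ell(u)=\sum_j c_{\ell,j}\ip{x,u}^{\ell-2j}\|u\|^{2j},\qquad u\in\RR^d,
\end{equation}
is harmonic. Second, for $x,y\in\Sph$ and $w$ uniform on $\Sph$,
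\begin{equation}\label{eq:repro}
\E\big[P_d^\ell(\ip{x,w})P_d^{\ell'}(\ip{y,w})\big]=\mathbf 1_{\{\ell=\ell'\}}\,P_d^\ell(\ip{x,y})/\alpha_{\ell,d}.
\end{equation}

Following~\cite{HZA22}, a GZK is a kernel of the form
\[
k(x,y)=\sum_{\ell\ge0}\ip{h_\ell(\|x\|),h_\ell(\|y\|)}\,P_d^\ell(\ip{\hat x,\hat y}),
\]
where each $h_\ell$ takes values in a common Euclidean space or in the square-summable sequences, and $k(x,x)<\infty$. Every GZK is positive semidefinite. It has \emph{degree} $q$ and \emph{order} $s$ if $h_\ell=0$ for $\ell>q$ and all $h_\ell$ take values in $\RR^s$.

For $q,s\ge1$, the \emph{$(q,s)$-truncation} $\tilde k$ of $k$ keeps the terms $\ell\le q$ and the first $s$ coordinates of each $h_\ell$. Its kernel matrix $\tK$ satisfies $0\preceq\tK\preceq K$, because $k-\tilde k$ is again a GZK. We set
\[
D=\min\{q,d\}.
\]

\subsection{Matrix Inequalities}

Let $p\ge2$. If $X,Y$ are random matrices with $\E[Y\mid X]=0$, then~\cite{RX16}, \cite[Proposition~4.3]{HNTW22}
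\begin{equation}\label{eq:smooth}
\big(\E\|X+Y\|_{S_p}^p\big)^{2/p}\le\big(\E\|X\|_{S_p}^p\big)^{2/p}+(p-1)\big(\E\|Y\|_{S_p}^p\big)^{2/p}.
\end{equation}
If $p$ is even, the $H_i$ are fixed symmetric matrices and the $\sigma_i$ are independent uniform signs, the noncommutative Khintchine inequality~\cite{Buc05} states that
\begin{equation}\label{eq:nck}
\E\Big\|\sum_i\sigma_iH_i\Big\|_{S_p}^p\le p^{p/2}\Big\|\sum_iH_i^2\Big\|_{S_{p/2}}^{p/2}.
\end{equation}

We also use the moment bound for the sparse OSNAP embedding proved in~\cite[Corollary~3.6]{CDD25}.

\begin{lemma}[\cite{CDD25}]\label{lem:osnap}
Let $d_0>10$ and $\eps_0,\delta_0\in(0,1)$, and put $L=\log\frac{d_0}{\eps_0\delta_0}$. There is a random matrix $\Omega$ with $O(\eps_0^{-2}(d_0+\log\frac1{\eps_0\delta_0}))$ rows and $O(L^2/\eps_0+L^3)$ nonzero entries per column such that, for $t=16L$ and every $V$ with $d_0$ orthonormal columns,
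\[
\E\|V^\top(\Omega^\top\Omega-I)V\|_\op^t\le\eps_0^t\delta_0 .
\]
\end{lemma}

\section{A Product Representation of GZK}

This section expresses a GZK through a vector that factors over the $d$ input coordinates.

Let $e_0,\dots,e_q$ be the standard basis of $\RR^{q+1}$. For $I\subseteq[d]$, the space $\cV_I=(\RR^{q+1})^{\otimes I}$ has the orthonormal basis $e_\beta=\bigotimes_{i\in I}e_{\beta_i}$, indexed by $\beta\in\{0,\dots,q\}^I$. The \emph{weight} of $\beta$ is the size of its support. Let $\cV_I^{\le j}$ be the span of the basis vectors of weight at most $j$. We omit the subscript when $I=[d]$.

We work with vectors whose entries lie in the ring $\cR=\RR[\xi,\tau]/(\xi^{q+1},\tau^{q+1})$, and write $[\xi^a\tau^j]$ for coefficient extraction. A product in $\cR$ costs $\tO(q^2)$ operations by the fast Fourier transform. Real linear maps act on such vectors coefficient by coefficient. Define
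\begin{equation}\label{eq:g}
g(t)=\sum_{a+2j\le q}\frac{\sqrt{(a+2j)!}}{a!\,j!}\,t^a\,\xi^a\tau^j\,e_{a+2j},
\qquad F_I(x)=\bigotimes_{i\in I}g(x(i)).
\end{equation}
The $e_0$-entry of $g(t)$ equals $1$.

\subsection{Warm-up: A Single Gegenbauer Kernel}

\begin{lemma}[Feature map for Gegenbauer kernels]\label{lem:gegen}
For $\ell\le q$ and $x\in\Sph$, let
\begin{equation}\label{eq:zeta}
\zeta_\ell(x)=\frac1{\sqrt{c_{\ell,0}\,\ell!}}\sum_{0\le j\le \ell/2}c_{\ell,j}\,(\ell-2j)!\,j!\;[\xi^{\ell-2j}\tau^j]F(x).
\end{equation}
Then $\zeta_\ell(x)\in\cV^{\le D}$, and $\ip{\zeta_\ell(x),\zeta_{\ell'}(y)}=\mathbf 1_{\{\ell=\ell'\}}P_d^\ell(\ip{x,y})$ for all $x,y\in\Sph$.
\end{lemma}

The proof, in Appendix~\ref{app:gegen}, identifies $F(x)$ with the generating function $\exp(\xi\ip{x,u}+\tau\|u\|^2)$ and $\zeta_\ell(x)$ with a multiple of the zonal harmonic $Y^\ell_x$.

\subsection{Extension to All GZK}

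The orthogonality of different degrees in Lemma~\ref{lem:gegen} gives the following at once.

\begin{lemma}[Feature map for GZK]\label{lem:gzk}
For a GZK $\tilde k$ of degree $q$ and order $s$, put
\[
\Psi(x)=\sum_{\ell=0}^q h_\ell(\|x\|)\otimes\zeta_\ell(\hat x)\ \in\ \RR^s\otimes\cV^{\le D}.
\]
Then $\ip{\Psi(x),\Psi(y)}=\tilde k(x,y)$ for all $x,y\in\RR^d$.
\end{lemma}

\paragraph{Remark.}
If $S$ is any linear map on $\cV$, then \eqref{eq:zeta} recovers every $S\zeta_\ell(x)$ from $SF(x)$. So $S$ has to be \emph{fast} only on product vectors, and \emph{accurate} only on the span of the $\Psi(x_j)$. The signs of the $c_{\ell,j}$ never enter the error analysis.

\section{Spectral Approximation of GZK}

Our features are a composition of many small sketches, so we need a notion of accuracy that survives composition. Let $p$ be the smallest even integer that is at least $C_0\log(q\mu/(\eps\delta))$, where $C_0$ is a large absolute constant. For a symmetric matrix $G$, define
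\[
\iota(G)=G\oplus(\Tr G/\mu),\qquad \nu(G)=\|\iota(G)\|_{S_p},\qquad \tn{G}=\big(\E\,\nu(G)^p\big)^{1/p}.
\]
The norm $\nu$ bounds both $\|G\|_\op$ and $|\Tr G|/\mu$.

\begin{defn}[$\eta$-sketch]
A random linear map $S$ on a Euclidean space $\mathcal X$ is an \emph{$\eta$-sketch} if $\E S^\top S=I$ and, for every Euclidean space $\mathcal Y$ and every fixed matrix $A$ with columns in $\mathcal X\otimes\mathcal Y$,
\[
\tn{A^\top\big((S^\top S-I)\otimes I_{\mathcal Y}\big)A}\le\eta\,\nu(A^\top A).
\]
\end{defn}

This is a moment version of the spectral property used in~\cite{AKK20}. By definition, it is preserved by restricting to a subspace and by tensoring with an identity.

\begin{lemma}[Composing and stacking]\label{lem:closure}
\leavevmode
\begin{enumerate}
\item[(a)] A composition of independent $\eta_t$-sketches is an $\eta$-sketch with $\eta^2=\prod_t(1+p\eta_t^2)-1$. If $p\sum_t\eta_t^2\le1$, then $\eta^2\le2p\sum_t\eta_t^2$.
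\item[(b)] Stacking $N$ independent copies of an $\eta$-sketch and scaling by $N^{-1/2}$ gives an $\eta\sqrt{p/N}$-sketch.
\end{enumerate}
\end{lemma}

\begin{lemma}[Base sketches]\label{lem:base}
Let $0<\eta\le1$.
\begin{enumerate}
\item[(a)] In any dimension there is an $\eta$-sketch with $O(p^7\mu/\eta^2)$ rows and $O(p^7/\eta^2)$ nonzero entries per column. We call it a \emph{sparse sketch}.
\item[(b)] Suppose $M=\lceil512p^3\mu/\eta^2\rceil\le2^p$. There is an $\eta$-sketch $T:\RR^{N_1}\otimes\RR^{N_2}\to\RR^M$ such that $T(y\otimes y')$ is obtained from one signed Hadamard transform of $y$, one of $y'$, and $M$ products of their entries. We call it a \emph{merge}.
\end{enumerate}
\end{lemma}

These are a stack of CountSketch matrices and the TensorSRHT of~\cite{AKK20}. Both lemmas are proved in Appendix~\ref{app:sketch}. Every merge below has $\eta\ge\min\{1/(3p^2),\,\eps/(18\sqrt{8Dp})\}$, so the condition $M\le2^p$ holds when $C_0$ is large.

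\subsection{Random Features Based on Hashing the Coordinates}

Given linear maps $S_1,\dots,S_B$, their \emph{$\eta$-chain} is the linear map that sends $v_1\otimes\dots\otimes v_B$ to $y_B$, where
\[
y_1=S_1v_1,\qquad y_t=T_t(y_{t-1}\otimes S_tv_t),
\]
and $T_2,\dots,T_B$ are independent merges of accuracy $\eta$. It is the composition of the maps $S_t$ and $T_t$, each tensored with identities. The same recursion computes its value when the $v_t$ have entries in $\cR$.

A chain over all $d$ factors of $F(x)$ would cost at least $d\mu$ operations per point. We avoid this by using the fact that only basis vectors of weight at most $D$ matter. If the coordinates are hashed into $D$ blocks, such a vector almost always has weight at most $p$ inside every block. The next lemma handles one block.

\begin{lemma}[Sketching one block]\label{lem:block}
For every $I\subseteq[d]$ and $0<\eta\le1$ there is a random linear map $S_I$ on $\cV_I$ with $\tO(\mu/\eta^2)$ rows such that:
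\begin{enumerate}
\item[(a)] $\E S_I^\top S_I$ is at most the identity on $\cV_I$;
\item[(b)] the restriction of $S_I$ to $\cV_I^{\le p}$ is an $\eta$-sketch;
\item[(c)] after $\tO(\eta^{-2}(|I|+q^2\mu))$ setup time, $S_IF_I(x)$ is computed in time $\tO(\eta^{-2}(q\,\nnz(x|_I)+q^2\mu))$.
\end{enumerate}
\end{lemma}

\noindent{\it Proof Sketch.}
Hash $I$ into $p^3$ buckets and discard each basis vector whose support has a collision. Inside a bucket the tensor product then collapses to a sum, which a sparse sketch handles in input sparsity time. A vector of weight $j$ survives with probability $\prod_{i<j}(1-i/p^3)$. To undo this loss for all $j$ at once, we multiply each nontrivial factor by a random scalar $w$ for which $\E w^{2j}$ is the reciprocal of that probability. The full proof is in Appendix~\ref{app:block}.\hfill$\square$

\begin{defn}[Random features for GZK]\label{def:features}
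Put $\theta=\eps/18$ and $\eta=\theta/\sqrt{8Dp}$, and draw the following.
\begin{enumerate}
\item A partition $I_1,\dots,I_D$ of $[d]$, which puts each coordinate in an independent uniform block.
\item The $\eta$-chain $S$ of independent maps $S_{I_1},\dots,S_{I_D}$ from Lemma~\ref{lem:block} with accuracy $\eta$.
\item An independent merge $T$ of accuracy $\theta/\sqrt{4p}$, acting on $\RR^s$ tensored with the output space of $S$.
\item An independent $\Omega$ from Lemma~\ref{lem:osnap} with $d_0=2\lceil\mu\rceil+10$, $\eps_0=\eps/8$ and $\delta_0=\delta/4$.
\end{enumerate}
Let $\Pi=\Omega\,T\,(I_s\otimes S)$. The features of accuracy $\eps$ are
\begin{equation}\label{eq:features}
z(x)=\Pi\Psi(x)=\Omega\sum_{\ell=0}^qT\big(h_\ell(\|x\|)\otimes S\zeta_\ell(\hat x)\big).
\end{equation}
\end{defn}

\subsection{Main Theorems}

The guarantees follow from a statement about the linear map $\Pi$.

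\begin{lemma}[Embedding of low-weight tensors]\label{lem:embed}
Let $A$ be a fixed matrix with columns in $\RR^s\otimes\cV^{\le D}$, with $\|A\|_\op\le1$ and $\|A\|_F^2\le\mu$. With probability at least $1-\delta$, the matrix $E=A^\top(\Pi^\top\Pi-I)A$ satisfies $\|E\|_\op\le\eps$ and $|\Tr E|\le\eps\mu$.
\end{lemma}

\begin{theorem}[Spectral approximation of GZK]\label{thm:main}
Let $k$ be any GZK on $\RR^d$, let $q,s\ge1$ be integers, and let $\mu\ge1$. Let $z:\RR^d\to\RR^m$ be the features of accuracy $\eps/4$ for the $(q,s)$-truncation of $k$. Then
\[
m=O\Big(\frac{\mu+\log(1/(\eps\delta))}{\eps^2}\Big).
\]
For every dataset $X$ and every $\lambda>0$ with $s_\lambda\le\mu$ and $\Tr(K-\tK)\le\eps\lambda/4$, the matrix $Z^\top Z$ is an $(\eps,\lambda)$-spectral approximation to $K$ with probability at least $1-\delta$. Each $z(x)$ is computed in time
\begin{equation}\label{eq:time}
\tO\Big(\frac{qD\cdot\nnz(x)+(qD)^2\mu}{\eps^2}+\frac{\mu}{\eps^3}+qs\Big),\qquad D=\min\{q,d\}.
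\end{equation}
The one-time setup costs $\tO(Dd/\eps^2)$ plus the time for one point.
\end{theorem}

Lemma~\ref{lem:embed} and Theorem~\ref{thm:main} are proved in Appendix~\ref{app:main}. The trace condition is vacuous for a kernel of degree $q$ and order $s$. For any other GZK it holds once $q$ and $s$ are large enough, and increasing them does not change $m$.

When $\mu\ge\log\frac1{\eps\delta}$, the bound on $m$ is optimal among linear sketches of the feature space. Indeed, for the linear kernel such a sketch is an oblivious subspace embedding, and these need $\Omega(\min\{d,\mu/\eps^2\})$ rows~\cite{NN14}. Omitting $\Omega$ removes the term $\mu/\eps^3$ from \eqref{eq:time} and leaves $\tO(\mu/\eps^2)$ features.

The same features improve the projection-cost guarantee of~\cite[Theorem~10]{HZA22}, which is the property needed for kernel $k$-means and kernel PCA.

\begin{theorem}[Projection-cost preservation]\label{thm:pcp}
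Let $K$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, let $r\ge1$ be an integer, and suppose $\lambda=\frac1r\sum_{i>r}\lambda_i>0$ and $\Tr(K-\tK)\le\eps\lambda/20$. Use the features with $\mu=2r$, accuracy $\eps/20$ and failure probability $\delta/2$, so that $m=O(\eps^{-2}(r+\log\frac1{\eps\delta}))$. With probability at least $1-\delta$, every rank-$r$ orthogonal projection $P$ satisfies
\[
\big|\Tr(Z^\top Z-PZ^\top ZP)-\Tr(K-PKP)\big|\le\eps\,\Tr(K-PKP).
\]
\end{theorem}

The proof is in Appendix~\ref{app:pcp}. Finally, we show that a new construction was necessary. For the kernel $P_d^q(\ip{x,y})$ on $\Sph$, the features of~\cite{HZA22} are $\sqrt{\alpha_{q,d}/m}\,P_d^q(\ip{x,w_j})$, where $w_1,\dots,w_m$ are independent and uniform on $\Sph$.

\begin{theorem}[Lower bound for random Gegenbauer features]\label{thm:lower}
Let $d\ge3$, $q\ge1$, $n=1$, $\lambda=1$ and $\eps=\delta=1/200$. If these features satisfy \eqref{eq:spec} with probability at least $1-\delta$, then $m>e^{\min\{q,d\}/24}/400$.
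\end{theorem}

The proof is in Appendix~\ref{app:lower}. On the same instance, Theorem~\ref{thm:main} uses $O(1)$ features.

\section{Application to Popular Kernels}\label{sec:apps}

To apply Theorem~\ref{thm:main} to a given kernel, it remains to bound $q$ and $s$. Table~\ref{tab} compares the general result with earlier methods.

\begin{table}[t]
\centering\small
\caption{Spectral approximation for constant $\eps,\delta$ and $s_\lambda\ge1$. Running times omit logarithmic factors and setup. The quantity $U$ is defined in \eqref{eq:old}.}\label{tab}
\medskip
\begin{tabular}{@{}lllll@{}}
\toprule
Method & Kernels & Oblivious & Features & Runtime\\
\midrule
Nystr\"om~\cite{MM17} & all & no & $O(s_\lambda\log 2s_\lambda)$ & $ns_\lambda^2$ and $ns_\lambda$ kernel values\\
PolySketch~\cite{AKK20} & $\ip{x,y}^q$ & yes & $\tO(q^4s_\lambda)$ & $q^5(\nnz(X)+ns_\lambda)$\\
Gegenbauer~\cite{HZA22} & all GZK & yes & $O(sU\log 2s_\lambda)$ & $U(\nnz(X)+qsn)$\\
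This work & all GZK & yes & $O(s_\lambda)$ & $q^2\nnz(X)+q^4ns_\lambda+qsn$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Zonal Kernels}

A zonal kernel $\sum_\ell b_\ell P_d^\ell(\ip{x,y})$ on $\Sph$ with $b_\ell\ge0$ has order $s=1$. The trace condition reads $n\sum_{\ell>q}b_\ell\le\eps\lambda/4$.

For example, the heat kernel at time $t$, normalized to have unit diagonal, has $b_\ell\le\alpha_{\ell,d}e^{-t\ell(\ell+d-2)}\le d^\ell e^{-t\ell^2}$. This is at most $e^{-\ell}$ once $\ell\ge(1+\log d)/t$. Hence $q=O(t^{-1}\log d+\log(2+\frac n{\eps\lambda}))$ suffices, and the running time is polynomial in $1/t$ in every dimension.

\subsection{Isotropic Shift-invariant Kernels}

Let $k(x,y)=\E\cos\ip{\omega,x-y}$, where the law of $\omega\in\RR^d$ is rotation invariant and
\begin{equation}\label{eq:subg}
\E\,\omega(1)^{2j}\le(2j\sigma^2)^j\qquad\text{for all }j\ge1.
\end{equation}
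The Gaussian kernel satisfies this with $\sigma=1$. Every band-limited kernel, meaning $\|\omega\|\le W$, satisfies it with $\sigma^2=W^2/d$. One example is the Bessel kernel, for which $\omega$ is uniform on a sphere. It takes negative values, so it is not a mixture of Gaussian kernels.

\begin{corollary}\label{cor:iso}
Assume \eqref{eq:subg}, $\max_j\|x_j\|\le R$, and $s_\lambda\le\mu$. There is a degree $q=O(\sigma^2R^2+\log(2+\frac n{\eps\lambda}))$ for which the following holds. Given the first $2q$ moments of $\|\omega\|$, one can draw oblivious features with $m=O(\eps^{-2}(\mu+\log\frac1{\eps\delta}))$ that satisfy \eqref{eq:spec} with probability at least $1-\delta$. After setup they take time $\tO(\eps^{-2}(q^2\nnz(X)+q^4n\mu)+\eps^{-3}n\mu)$.
\end{corollary}

The proof is in Appendix~\ref{app:iso}.

\section{Conclusion}

Every generalized zonal kernel has oblivious features whose number is linear in the statistical dimension, and whose cost is polynomial in the degree and nearly linear in the input size. Some limitations remain. If the Gegenbauer coefficients decay only polynomially, then $q$ is polynomial in $n/\lambda$, which affects the running time though not the number of features. In very small dimension the features of~\cite{HZA22} can be cheaper to evaluate. The logarithmic factors in our running time are large, we report no experiments, and we have not analyzed the cancellation in \eqref{eq:zeta} in finite precision. We leave open whether the running time can be made nearly linear in $q$.

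\appendix

\section{Feature Map for Gegenbauer Kernels}\label{app:gegen}

\begin{proof}[Proof of Lemma~\ref{lem:gegen}]
Give the polynomials in $u\in\RR^d$ the Fischer inner product $\ip{u^\beta,u^{\beta'}}=\beta!\,\mathbf 1_{\{\beta=\beta'\}}$, and identify $e_\beta$ with $u^\beta/\sqrt{\beta!}$. This is an isometry. The $i$th factor of $F(x)$ becomes $\exp(\xi x(i)u_i+\tau u_i^2)$, with the terms $\xi^a\tau^j$ for $a+2j>q$ removed. Hence, whenever $a+2j\le q$,
\[
[\xi^a\tau^j]F(x)=[\xi^a\tau^j]\exp\big(\xi\ip{x,u}+\tau\|u\|^2\big)=\frac{\ip{x,u}^a\|u\|^{2j}}{a!\,j!}.
\]
Comparing with \eqref{eq:zonal} gives $\zeta_\ell(x)=Y_x^\ell/\sqrt{c_{\ell,0}\ell!}$. This polynomial is homogeneous of degree $\ell\le q$. So each of its monomials involves at most $D$ variables, and different degrees are orthogonal.

Multiplication by $u_i$ is adjoint to $\partial/\partial u_i$, so multiplication by $\|u\|^2$ is adjoint to the Laplacian. Since $Y_y^\ell$ is harmonic, it is orthogonal to all terms of $Y_x^\ell$ with $j\ge1$. The multinomial theorem gives $\ip{\ip{x,\cdot}^\ell,f}=\ell!\,f(x)$ for every homogeneous $f$ of degree $\ell$. Therefore
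\[
\ip{Y_x^\ell,Y_y^\ell}=c_{\ell,0}\,\ell!\,Y_y^\ell(x)=c_{\ell,0}\,\ell!\,P_d^\ell(\ip{x,y}).\qedhere
\]
\end{proof}

\section{Composable Sketches}\label{app:sketch}

We take $C_0$ large enough that $p\ge4$ and $(\mu+1)^2\le2^p$. On positive semidefinite matrices, $\nu$ is monotone and $\Tr G/\mu\le\nu(G)\le2\Tr G$. Consequently
\begin{equation}\label{eq:sum}
\sum_i\nu(G_i)\le2\mu\,\nu\Big(\sum_iG_i\Big)\qquad\text{if all }G_i\succeq0.
\end{equation}
Also, $\nu(G)\le(\mu+1)^{1/p}\le2$ when $0\preceq G\preceq I$ and $\Tr G\le\mu$.

Since $\iota$ is linear, \eqref{eq:smooth} gives
\begin{equation}\label{eq:mart}
\tn{G+H}^2\le\tn{G}^2+p\tn{H}^2\qquad\text{if }\E[H\mid G]=0.
\end{equation}
For a rectangular matrix $Y$ we have $\nu(Y^\top Y)^{1/2}=\|Y\oplus\mu^{-1/2}\mathrm{vec}(Y)\|_{S_{2p}}$, which is a norm of $Y$. Iterating \eqref{eq:smooth} with exponent $2p$ shows that, for fixed $A_i$ and independent uniform signs $\sigma_i$,
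\begin{equation}\label{eq:khin}
Y=\sum_i\sigma_iA_i\quad\Longrightarrow\quad\tn{Y^\top Y}\le2p\sum_i\nu(A_i^\top A_i).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:closure}}

Unbiasedness is clear in both parts. For (a), let $A_0=A$, $A_t=(S_t\otimes I)A_{t-1}$ and $G_t=A_t^\top A_t$. The $G_t$ form a martingale. Applying the definition of an $\eta_t$-sketch conditionally on the past gives $\tn{G_t-G_{t-1}}\le\eta_t\tn{G_{t-1}}$. By \eqref{eq:mart}, $\tn{G_t}^2\le(1+p\eta_t^2)\tn{G_{t-1}}^2$. By \eqref{eq:mart} again,
\[
\tn{G_t-G_0}^2\le\sum_{i\le t}p\eta_i^2\prod_{j<i}(1+p\eta_j^2)\,\nu(G_0)^2=\Big(\prod_{i\le t}(1+p\eta_i^2)-1\Big)\nu(G_0)^2.
\]
The last claim of (a) follows from $e^y-1\le2y$ on $[0,1]$.

For (b), the error of the stack is the average of $N$ independent centered errors. By \eqref{eq:mart}, its squared norm is at most $p\eta^2\nu(A^\top A)^2/N$.\qed

\subsection{Proof of Lemma~\ref{lem:base}}

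We first run Rudelson's symmetrization argument~\cite{Rud99} in the norm $\nu$.

\begin{lemma}\label{lem:rud}
Let $X_1,\dots,X_M$ be independent, bounded, positive semidefinite random matrices. Put $W=\sum_tX_t$, $G=\E W$ and $\Lambda=(\sum_t\tn{X_t}^p)^{1/p}$. Then $\tn{W-G}\le8p\Lambda+\sqrt{8p\Lambda\,\nu(G)}$.
\end{lemma}

\begin{proof}
We have $\sum_t\iota(X_t)^2\preceq\max_t\nu(X_t)\cdot\iota(W)$. Moreover,
\[
\|\iota(W)\|_{S_{p/2}}^{p/2}\le\nu(W)^{p/2-1}\Tr\,\iota(W)\le(\mu+1)\nu(W)^{p/2},
\]
so $\|\iota(W)\|_{S_{p/2}}\le2\nu(W)$. Let $\Delta=\tn{W-G}$. Symmetrization, \eqref{eq:nck} and the Cauchy--Schwarz inequality give
\[
\Delta^2\le4p\Big(\E\big(2\max_t\nu(X_t)\,\nu(W)\big)^{p/2}\Big)^{2/p}\le8p\Lambda\tn{W}\le8p\Lambda\big(\nu(G)+\Delta\big).
\]
Solving for $\Delta$ proves the claim.
\end{proof}

In both parts below, let $G=A^\top A$ and scale $A$ so that $\nu(G)=1$.

\paragraph{Sparse sketches.}
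Let $M_0=\lceil\mu\rceil$. Let $C$ be a CountSketch matrix with $M_0$ rows, so that its columns are independent uniform signed basis vectors. Clearly $\E C^\top C=I$. By Lemma~\ref{lem:closure}(b), it suffices to show that $C$ is an $O(p^3)$-sketch and to stack $O(p^7/\eta^2)$ copies.

First consider the matrix $\bar C$ with independent entries $\sigma_{ti}b_{ti}$, where the $\sigma_{ti}$ are uniform signs and the $b_{ti}$ are Bernoulli with mean $1/M_0$. Slice $A$ along $\mathcal X$ into matrices $A_i$, so that $G=\sum_iA_i^\top A_i$. Put $Y_t=\sum_i\sigma_{ti}b_{ti}A_i$. Then $A^\top(\bar C^\top\bar C\otimes I)A=\sum_tY_t^\top Y_t$ is a sum of independent terms with total mean $G$.

The numbers $a_i=\nu(A_i^\top A_i)$ lie in $[0,1]$, and $\sum_ia_i\le2\mu$ by \eqref{eq:sum}. Hence $V=\sum_ib_{ti}a_i$ satisfies $\E e^V\le e^{2(e-1)}\le e^4$, and $(\E V^p)^{1/p}\le(p!\,e^4)^{1/p}\le3p$. Applying \eqref{eq:khin} conditionally on the $b_{ti}$ gives $\tn{Y_t^\top Y_t}\le6p^2$. So Lemma~\ref{lem:rud} applies with $\Lambda\le6p^2M_0^{1/p}\le12p^2$, and yields $\tn{\sum_tY_t^\top Y_t}=O(p^3)$.

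We pass from $\bar C$ to $C$ by the coupling of~\cite[Lemma~2.1]{Hei26}. In each nonzero column of $\bar C$, keep one uniformly chosen nonzero entry. Replace each zero column by a fresh uniform signed basis vector. The result has the law of $C$. The discarded entries have symmetric signs, so $\E[\bar C\mid C]=\rho C$, where $\rho\ge1-1/e>1/2$ is the probability that a column is nonzero. The map $S\mapsto\nu(A^\top(S^\top S\otimes I)A)^{1/2}$ is a seminorm. Jensen's inequality therefore gives
\[
\tn{A^\top(C^\top C\otimes I)A}\le4\tn{A^\top(\bar C^\top\bar C\otimes I)A}=O(p^3).
\]
Subtracting $G$ adds at most $1$ to this bound.

\paragraph{Merges.}
Pad $N_1$ and $N_2$ to powers of two. Let $H,H'$ be the $\pm1$ Hadamard matrices of these sizes, and let $\Sigma,\Sigma'$ be independent diagonal matrices of uniform signs. For $t\le M$, draw independent uniform indices $i_t,j_t$ and set
\[
T(y\otimes y')_t=M^{-1/2}(H\Sigma y)_{i_t}(H'\Sigma'y')_{j_t}.
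\]
Then $\E[T^\top T\mid\Sigma,\Sigma']=I$. Slice $A$ into matrices $A_{ij}$ and put $Y_t=\sum_{i,j}(H\Sigma)_{i_ti}(H'\Sigma')_{j_tj}A_{ij}$. Given $\Sigma$ and $\Sigma'$, the matrices $X_t=Y_t^\top Y_t/M$ are independent. Their sum is $A^\top(T^\top T\otimes I)A$ and has mean $G$.

Given $i_t$ and $j_t$, the coefficients of $Y_t$ are products of two independent families of uniform signs. Using \eqref{eq:khin} twice and then \eqref{eq:sum},
\[
\tn{Y_t^\top Y_t}\le4p^2\sum_{i,j}\nu(A_{ij}^\top A_{ij})\le8p^2\mu.
\]
Apply Lemma~\ref{lem:rud} conditionally on $\Sigma,\Sigma'$. Its parameter $\Lambda$ is now random, and $(\E\Lambda^p)^{1/p}\le M^{1/p}\cdot8p^2\mu/M\le\eta^2/(32p)$. Taking $L^p$ norms over $\Sigma,\Sigma'$ gives $\tn{\sum_tX_t-G}\le\eta^2/4+\eta/2\le\eta$.\qed

\section{Sketching One Block}\label{app:block}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
We build an $O(p)$-sketch and then stack copies of it.

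\paragraph{Hashing.}
Let $B=p^3$ and let $\pi:I\to[B]$ be a uniformly random map. Independently, let $\Gamma$ be a sum of $B+1$ standard exponential variables, and put $w=\sqrt{B/\Gamma}$. The density of $\Gamma$ is $y^Be^{-y}/B!$. So for $0\le j\le B$,
\begin{equation}\label{eq:w}
\E w^{2j}=\frac{B^j(B-j)!}{B!}=\prod_{i<j}\Big(1-\frac iB\Big)^{-1}=\frac1{\Pr[\pi\text{ is injective on a given }j\text{-set}]}.
\end{equation}

Let $\mathcal U=\RR^{I\cup\{0\}}\otimes\RR^{q+1}$, and let $f_i$ denote the standard basis of the first factor. Define $J:\cV_I\to\mathcal U^{\otimes B}$ on basis vectors as follows. If $\pi$ is not injective on the support of $\beta$, put $Je_\beta=0$. Otherwise $Je_\beta$ is the tensor product whose factor number $\pi(i)$ is $w\,f_i\otimes e_{\beta_i}$ for each $i$ in the support, and whose other factors are $f_0\otimes e_0$.

Distinct basis vectors have orthogonal images, so $J^\top J$ is diagonal. By \eqref{eq:w}, the diagonal entries of $\E J^\top J$ equal $1$ at weights up to $B$, and they equal $0$ at larger weights.

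On $\cV_I^{\le p}$ we have $J^\top J\preceq\max\{1,w\}^{2p}$. Since $p^2\le B/2$ and $(1-y)^{-1}\le e^{2y}$ for $0\le y\le1/2$, \eqref{eq:w} gives $\E w^{2p^2}\le\exp(p^4/B)=e^p$. Hence, for $A$ with columns in $\cV_I^{\le p}\otimes\mathcal Y$,
\[
\tn{A^\top(J^\top J\otimes I)A}\le(1+e^p)^{1/p}\,\nu(A^\top A)\le3\nu(A^\top A).
\]
Thus $J$ is a $4$-sketch on $\cV_I^{\le p}$.

\paragraph{Sketching the buckets.}
Let $\eta_0=1/(3p^2)$. For $t\in[B]$, let $L_t=C_t'(C_t\otimes I_{q+1})$ be a map on $\mathcal U$, where all $C_t$ and $C_t'$ are independent sparse sketches of accuracy $\eta_0$. Let $L$ be the $\eta_0$-chain of $L_1,\dots,L_B$, drawn independently of $J$. It is a composition of fewer than $3B$ independent $\eta_0$-sketches. Since $3Bp\eta_0^2=1/3$, Lemma~\ref{lem:closure}(a) shows that $L$ is a $1$-sketch.

By the same lemma, $LJ$ is a $5p$-sketch on $\cV_I^{\le p}$, because $(1+16p)(1+p)-1\le25p^2$. On all of $\cV_I$, the matrix $\E(LJ)^\top LJ=\E J^\top J$ is at most the identity. Let $S_I$ be the normalized stack of $N=\lceil25p^3/\eta^2\rceil$ independent copies of $LJ$. Then (a) holds, (b) follows from Lemma~\ref{lem:closure}(b), and $S_I$ has $\tO(\mu/\eta^2)$ rows.

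\paragraph{Runtime.}
Write $g(y)=e_0+\sum_{a=0}^qy^a\gamma_a$. By \eqref{eq:g}, each vector $\gamma_a\in\cR^{q+1}$ has zero $e_0$-entry and $O(q)$ nonzero real coefficients. Expand $F_I(x)$ in the basis $e_\beta$. The terms that survive $J$ use at most one coordinate from each bucket, so
\[
JF_I(x)=v_1\otimes\dots\otimes v_B,\qquad
v_t=f_0\otimes e_0+w\sum_{a=0}^q\Big(\sum_{i\in\pi^{-1}(t)}x(i)^af_i\Big)\otimes\gamma_a.
\]
The terms with $a=0$ do not depend on $x$, and we apply $C_t$ to them during setup. Applying the $C_t$ to the inner sums with $a\ge1$ takes $\tO(q\,\nnz(x|_I)+q\mu)$ operations in total.

Each $(C_t\otimes I_{q+1})v_t$ has $\tO(q^2\mu)$ nonzero real coefficients, so forming it and applying $C_t'$ takes time $\tO(q^2\mu)$. Each of the $B-1$ merges takes $\tO(\mu)$ operations in $\cR$, which is again $\tO(q^2\mu)$ time. The setup for one copy costs $\tO(|I|+q^2\mu)$. Multiplying by $N$ gives (c).
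\end{proof}

\section{Spectral Approximation to GZK Kernel Matrix}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:embed}]
Let $\Pi_0=T(I_s\otimes S)$. We first analyze $\Pi_0$ and then $\Omega$.

\paragraph{Balanced terms.}
Condition on the partition. Let $\mathcal G=\RR^s\otimes\bigotimes_t\cV_{I_t}^{\le p}$, and write $A=A'+A''$, where $A'$ is the orthogonal projection of $A$ onto $\mathcal G$. Then $A^\top A=A'^\top A'+A''^\top A''$ and $\nu(A'^\top A')\le2$.

On $\mathcal G$, the map $\Pi_0$ is a composition of $2D-1$ independent $\eta$-sketches and one $\theta/\sqrt{4p}$-sketch. For these, $p\sum_t\eta_t^2\le\theta^2/4+\theta^2/4$. So $\Pi_0$ is a $\theta$-sketch on $\mathcal G$ by Lemma~\ref{lem:closure}(a). By Markov's inequality, $E'=A'^\top(\Pi_0^\top\Pi_0-I)A'$ satisfies $\nu(E')\le4\theta$, except with probability $2^{-p}$.

\paragraph{Overflow terms.}
Fix $\beta$ of weight at most $D$. The probability that some block contains more than $p$ elements of its support is at most
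\[
D\binom D{p+1}D^{-(p+1)}\le\frac{D}{(p+1)!}\le D2^{-p}.
\]
Hence $\E\|A''\|_F^2\le\mu D2^{-p}$. Given the partition, independence and Lemma~\ref{lem:block}(a) show that $\E\Pi_0^\top\Pi_0\preceq I$ on the whole space. So $\E\|\Pi_0A''\|_F^2\le\mu D2^{-p}$ as well. Therefore $\|A''\|_F^2+\|\Pi_0A''\|_F^2\le\theta^2$, except with probability $2\mu D2^{-p}/\theta^2$.

For large $C_0$, the two failure probabilities sum to at most $\delta/2$. When neither failure occurs, $\|\Pi_0A'\|_\op\le2$ and $\|\Pi_0A'\|_F\le2\sqrt\mu$. Now
\[
E_0:=A^\top(\Pi_0^\top\Pi_0-I)A=E'+(\Pi_0A')^\top\Pi_0A''+(\Pi_0A'')^\top\Pi_0A'+A''^\top(\Pi_0^\top\Pi_0-I)A''.
\]
It follows that
\[
\|E_0\|_\op\le4\theta+4\theta+\theta^2\le\eps/2,\qquad
|\Tr E_0|\le4\theta\mu+4\theta\sqrt\mu+\theta^2\le\eps\mu/2.
\]

\paragraph{Final compression.}
This step follows~\cite{CNW16}. Condition on a successful $\Pi_0$ and let $A_1=\Pi_0A$, so that $\|A_1\|_\op^2\le2$ and $\|A_1\|_F^2\le2\mu$. Order the left singular vectors of $A_1$ by decreasing singular value and split them into consecutive groups $V_1,V_2,\dots$ of size $d_0/2$. Let $\rho_i$ be the largest squared singular value in group $i$. For $i\ge2$, $\rho_i$ is at most the average over group $i-1$. Hence $\sum_i\rho_i\le2+2\mu/(d_0/2)\le4$.

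Put $\Xi=\Omega^\top\Omega-I$. Bounding a block matrix by the norms of its blocks gives
\[
\|A_1^\top\Xi A_1\|_\op^2\le\sum_{i,j}\rho_i\rho_j\|V_i^\top\Xi V_j\|_\op^2.
\]
By Lemma~\ref{lem:osnap}, each $\|V_i^\top\Xi V_j\|_\op$ has $L^t$ norm at most $\eps_0\delta_0^{1/t}$. By the triangle inequality in $L^{t/2}$, the $L^t$ norm of $\|A_1^\top\Xi A_1\|_\op$ is at most $4\eps_0\delta_0^{1/t}$. Summing over single singular vectors shows likewise that $\Tr(A_1^\top\Xi A_1)$ has $L^t$ norm at most $2\mu\eps_0\delta_0^{1/t}$.

By Markov's inequality, with probability at least $1-\delta/2$ these two quantities are at most $\eps/2$ and $\eps\mu/2$ in absolute value. Since $E=E_0+A_1^\top\Xi A_1$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The number of features is the number of rows of $\Omega$. Let $\Psi=[\Psi(x_1),\dots,\Psi(x_n)]$ and $A=\Psi(K+\lambda I)^{-1/2}$. By Lemma~\ref{lem:gzk}, $\Psi^\top\Psi=\tK\preceq K$. So $\|A\|_\op\le1$ and $\|A\|_F^2\le s_\lambda\le\mu$. Lemma~\ref{lem:embed} with accuracy $\eps/4$ gives
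\[
-\tfrac\eps4(K+\lambda I)\preceq Z^\top Z-\tK\preceq\tfrac\eps4(K+\lambda I).
\]
Also $0\preceq K-\tK\preceq\frac{\eps\lambda}4I$. Hence $Z^\top Z+\lambda I$ lies between $(1-\frac\eps2)(K+\lambda I)$ and $(1+\frac\eps2)(K+\lambda I)$, which implies \eqref{eq:spec}.

\paragraph{Runtime.}
We have $\eta^{-2}=\tO(D/\eps^2)$. By Lemma~\ref{lem:block}(c), the $D$ vectors $S_{I_t}F_{I_t}(\hat x)$ take time $\tO(\eps^{-2}(qD\,\nnz(x)+q^2D^2\mu))$ in total. Each of the $D-1$ merges in $S$ takes $\tO(D\mu/\eps^2)$ operations in $\cR$, which is within the same bound. This produces $SF(\hat x)$.

Formula \eqref{eq:zeta} then gives all $S\zeta_\ell(\hat x)$ with $O(q^2)$ operations per row. The $q+1$ applications of $T$ in \eqref{eq:features} cost $\tO(q(s+D\mu/\eps^2))$. Their sum has length $\tO(\mu/\eps^2)$, so applying $\Omega$ costs $\tO(\mu/\eps^3)$.

The setup consists of the setup of the blocks, the drawing of the other maps, and the computation of the $c_{\ell,j}$. The last takes $O(q^2)$ operations by the three-term recurrence. The total is within the stated bound.
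\end{proof}

\section{Projection-Cost Preservation}\label{app:pcp}

\begin{proof}[Proof of Theorem~\ref{thm:pcp}]
As in~\cite{CMM17}, we combine a spectral bound with a bound on the trace of the tail. Let $E=Z^\top Z-K$. Since $s_\lambda\le r+\sum_{i>r}\lambda_i/\lambda=2r$, the proof of Theorem~\ref{thm:main} shows that, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:pcp}
|\Tr(ME)|\le\tfrac\eps{10}\big(\Tr(MK)+\lambda\,\mathrm{rank}\,M\big)\quad\text{for every orthogonal projection }M.
\end{equation}

Let $Q$ project onto the top $\min\{2r,n\}$ eigenvectors of $K$, and put $Q'=I-Q$. Then $Q'KQ'$ has norm at most $\lambda$ and trace at most $r\lambda$. So Lemma~\ref{lem:embed} applies to $\Psi Q'/\sqrt\lambda$. Together with the assumption on $\Tr(K-\tK)$, it gives $|\Tr(Q'E)|\le\frac{3\eps}{20}r\lambda$ with probability at least $1-\delta/2$.

Now fix any $P$ and let $c=\Tr((I-P)K)=\Tr(K-PKP)$, so that $c\ge r\lambda$. Let $W$ project onto the sum of the ranges of $P$ and $Q$. Then
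\[
I-P=Q'+(W-P)-(W-Q).
\]
Here $W-P\preceq I-P$ is a projection of rank at most $2r$, and $W-Q\preceq Q'$ is a projection of rank at most $r$. Applying \eqref{eq:pcp} to both,
\[
|\Tr((I-P)E)|\le\tfrac{3\eps}{20}r\lambda+\tfrac\eps{10}(c+2r\lambda)+\tfrac\eps{10}\cdot2r\lambda\le\eps c.\qedhere
\]
\end{proof}

\section{Lower Bound for Random Gegenbauer Features}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $x$ be the data point and let $t=\ip{x,w}$ with $w$ uniform on $\Sph$. The polynomials $\varphi_j=\sqrt{\alpha_{j,d}}P_d^j$ are orthonormal for the law of $t$. They satisfy the three-term recurrence
\[
t\varphi_j=b_{j+1}\varphi_{j+1}+b_j\varphi_{j-1},\qquad b_0=0,\quad b_j^2=\frac j{2j+d-2}\cdot\frac{j+d-3}{2j+d-4}\quad(j\ge1).
\]
The first fraction increases with $j$, and the second lies in $[1/2,1]$. Put $\kappa=(q+1)/(2q+d)$. Then $b_{q+1}^2\ge\kappa/2$, and $b_j^2\le3\kappa/2$ for $j\le q+2$. So multiplication by $t$ has squared norm at most $6\kappa$ on polynomials of degree at most $q+1$.

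Let $m_2=\E[t^2\varphi_q^2]$ and $m_4=\E[t^4\varphi_q^2]$. We get $m_2\ge\kappa/2$ and $m_4\le6\kappa m_2\le12m_2^2$. Apply the Paley--Zygmund inequality to $t^2$ under the probability measure with density $\varphi_q^2$. For the event $\mathcal E=\{t^2>\kappa/4\}$, this gives $\E[\varphi_q^2\mathbf 1_{\mathcal E}]\ge1/48$. On the other hand, the bound on spherical caps~\cite[Lemma~2.2]{Bal97} gives
\[
\Pr[\mathcal E]\le2e^{-d\kappa/8}\le2e^{-\min\{q,d\}/24}.
\]

The estimator is $Z^\top Z=\frac1m\sum_j\varphi_q(\ip{x,w_j})^2$. Let $V$ be the same sum with the terms in $\mathcal E$ replaced by zero. Then $\E V\le47/48$, so $\Pr[V<0.99]>0.01$ by Markov's inequality. If $m\le e^{\min\{q,d\}/24}/400$, then $V\ne Z^\top Z$ with probability at most $0.005$. Hence $Z^\top Z<0.99$ with probability greater than $\delta$. But $K=\lambda=1$, so \eqref{eq:spec} requires $Z^\top Z\ge2/1.005-1>0.99$.
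\end{proof}

\section{Spectral Approximation of Isotropic Kernels}\label{app:iso}

\begin{proof}[Proof of Corollary~\ref{cor:iso}]
Let $f=\cos+\sin$. Since $\omega$ is symmetric, $k(x,y)=\E[f(\ip{\omega,x})f(\ip{\omega,y})]$. Let $f_q(t)=\sum_{j\le q}a_jt^j$ be the Taylor polynomial of $f$, and put $k'(x,y)=\E[f_q(\ip{\omega,x})f_q(\ip{\omega,y})]$.

We first check that $k'$ is a GZK. Write $t^j=\sum_\ell\kappa_{j,\ell}P_d^\ell(t)$, and factor the positive semidefinite matrix $[\E\|\omega\|^{i+j}]_{0\le i,j\le q}$ as $L^\top L$. The direction of $\omega$ is uniform and independent of its length. So \eqref{eq:repro} shows that $k'$ has degree $q$ and order $q+1$, with
\[
h_\ell(t)=\alpha_{\ell,d}^{-1/2}\,L\,\big(a_j\kappa_{j,\ell}t^j\big)_{0\le j\le q}.
\]
Evaluating all of these takes $O(q^3)$ operations.

Choose $j=q+1\ge8e^2\sigma^2R^2$ so that also $2n4^{-j}\le(\eps/20)^2\lambda$. Taylor's theorem and \eqref{eq:subg} give, for $\|x\|\le R$,
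\[
\E\big[(f-f_q)(\ip{\omega,x})^2\big]\le\frac{2(2j\sigma^2R^2)^j}{(j!)^2}\le2\cdot4^{-j}.
\]
Let $\Phi,\Phi':\RR^n\to L^2(\omega)$ have columns $f(\ip{\omega,x_i})$ and $f_q(\ip{\omega,x_i})$. Put $A=\Phi(K+\lambda I)^{-1/2}$ and $A'=\Phi'(K+\lambda I)^{-1/2}$. Then $\|A-A'\|_F\le\eps/20$. Hence $\|A'\|_\op\le2$, $\|A'\|_F^2\le4\mu$ and $\|A'^*A'-A^*A\|_\op\le\eps/4$.

Let $\Psi$ be the feature matrix of $k'$ from Lemma~\ref{lem:gzk}. The matrix $\frac12\Psi(K+\lambda I)^{-1/2}$ has the same Gram matrix as $A'/2$, so Lemma~\ref{lem:embed} applies to it. With accuracy $\eps/16$, we obtain
\[
\big\|(K+\lambda I)^{-1/2}(Z^\top Z-K)(K+\lambda I)^{-1/2}\big\|_\op\le\eps/4+\eps/4,
\]
which implies \eqref{eq:spec}. The running time is \eqref{eq:time} with $D\le q$ and $s=q+1$.
\end{proof}

\end{document}
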